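# Open-Loop Planning at the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study open-loop planning in a discounted Markov Decision Process with a budget of $n$ simulated actions. The regret bounds of `OLOP` and `KL-OLOP` depend on a near-optimal branching factor $\kappa$ and hold up to logarithmic factors. We determine the minimax simple regret up to constant factors. It is of order $n^{-1/2}$ if $\gamma\sqrt\kappa<1$, of order $\log n/\sqrt n$ if $\gamma\sqrt\kappa=1$, and of order $(\log n/n)^{\log(1/\gamma)/\log\kappa}$ if $\gamma\sqrt\kappa>1$. These rates follow from matching non-asymptotic upper and lower bounds that hold for every growth profile of the near-optimal tree, geometric or not. One anytime algorithm attains all of them without knowing the profile. Its main component selects a nearly best path in a tree without a union bound over paths.

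## 1 Introduction

An agent that controls a *Markov Decision Process* (MDP) may not know its transition and reward kernels, and yet be able to simulate them. In *open-loop planning*, it simulates sequences of actions from the current state until a budget of $n$ actions is spent, and then recommends what to play. Rewards lie in $[0,1]$ and are discounted by $\gamma\in(0,1)$. The *simple regret* $r_n$ is the loss of the recommendation against the best sequence of actions.

Early simulation-based planners include `Sparse Sampling` [12] and `UCT` [14]. For deterministic systems, `OPD` [9] has a regret governed by the branching factor $\kappa$ of the near-optimal sequences. Bubeck and Munos [4] carried this approach over to stochastic systems with `OLOP`. They also gave a lower bound over all environments, which corresponds to $\kappa$ equal to the number of actions, and matched it up to logarithmic factors. Leurent and Maillard [15] tightened the confidence bounds of `OLOP`. Their main theorem shows that the resulting `KL-OLOP` keeps the same guarantee: with $O(\kappa^h)$ near-optimal sequences of length $h$,

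$$
\mathbb E\, r_n=\tilde O\Big(n^{-\frac{\log 1/\gamma}{\log\kappa}}\Big)\ \text{ if }\gamma\sqrt\kappa>1,\qquad \mathbb E\, r_n=\tilde O\big(n^{-1/2}\big)\ \text{ if }\gamma\sqrt\kappa\le1, \tag{1}
$$

where $\tilde O$ hides powers of $\log n$. `PlaTγPOOS` [3] adapts to unknown ranges of rewards and noise. It is faster when the noise is small, and it recovers (1), again with logarithmic losses, for noise of constant size. `TrailBlazer` [8] and `MDP-GapE` [10] address closed-loop values with fixed confidence. To our knowledge, (1) is still the best bound in terms of $\kappa$ for general bounded rewards.

**Contributions.** We replace (1) by bounds that are optimal up to constants.

- First, we give a procedure that selects a nearly best path of any finite tree, at a constant multiple of the cost of estimating each path with constant confidence.
- Second, we build on it an anytime planner, `RANK-OLP`. Its regret is bounded by an explicit function of the numbers of near-optimal sequences at each depth, with no hidden logarithm.
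- Third, we prove a matching lower bound for every budget and every growth profile. For geometric growth this gives three exact rates. In particular, the second case of (1) contains two different regimes.

Section 2 describes the algorithm and Section 3 states its sample complexity. Section 4 bounds its computational cost, and Section 5 proves the main theorem.

**Notations.** We keep the protocol of [4, 15]. The action set $A$ has $K\ge2$ elements. A word $a\in A^h$ has length $|a|=h$ and prefixes $a_{1:t}$, and $\emptyset$ is the empty word. We write $aA^*$ and $aA^\infty$ for its finite and infinite extensions, and $SA$ for the one-step extensions of the words in $S$.

An *episode* plays a word $a$ from the current state. It costs $|a|$ and returns rewards $Y_1,\dots,Y_{|a|}\in[0,1]$ with $\mathbb E Y_t=\mu(a_{1:t})$. Each episode uses fresh randomness, but the rewards within an episode may be dependent. Let

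$$
v(a)=\sum_{t=1}^{|a|}\gamma^t\mu(a_{1:t}),\qquad V(a)=\sup_{b\in aA^\infty}v(b),\qquad V=V(\emptyset),\qquad \rho_h=\frac{\gamma^{h+1}}{1-\gamma}.
$$

By compactness some $a^*\in A^\infty$ has $v(a^*)=V$, and then $v(a^*_{1:h})\ge V-\rho_h$. The near-optimal sets are those of [4, 15]:

$$
\mathcal I_h=\{a\in A^h: V-V(a)\le2\rho_h\}.
$$

A planner that recommends the action $a(n)$ has simple regret $r_n=V-V(a(n))$. Ours returns a whole word $\hat a$ and recommends its first action. We bound the larger quantity $\bar r_n=V-v(\hat a)\ge r_n$.

## 2 Ranked Open-Loop Planning

### 2.1 Allocating the budget

Let $q_t$ be the share of the budget spent at depth $t$. Since episodes start at the root, the shares of the first $H$ depths belong to

$$
Q_H=\Big\{q\in\mathbb R^H: q_1\ge\dots\ge q_H\ge0,\ \textstyle\sum_tq_t\le1\Big\}.
$$

For a sequence $N=(N_t)$ of positive numbers, define

$$
D_H(N)=\min_{q\in Q_H}\sum_{t=1}^H\frac{\gamma^{2t}N_t}{q_t}, \tag{2}
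$$

with $1/0=\infty$. The minimum is attained at a vector with positive entries that sum to one.

Consider a non-empty set $S\subseteq A^k$, whose elements we call *leaves*. Let $\mathcal T$ be the set of their non-empty prefixes. Put $D(S)=D_k\big((|\mathcal T\cap A^t|)_t\big)$, and let $q$ attain this minimum. For $b\in\mathcal T$, set

$$
w(b)=\frac{\gamma^{2|b|}}{q_{|b|}},\qquad W(b)=\sum_{b'\in\mathcal T\cap bA^*}w(b').
$$

Define a unit flow $\pi$ by starting from $\pi(\emptyset)=1$ and splitting the mass of each node among its children in $\mathcal T$ in proportion to $W$. This is an explicit Kiefer–Wolfowitz design [13]. Similar splittings by subtree size are used for balanced exploration of game trees [2, 7].

Given a precision $0<\sigma\le\gamma^k$, let $M=D(S)/((1-\gamma)\sigma^2)$. The *design* $(S,\sigma)$ consists of the following batches of episodes.

- The batch of rank $0$ of a leaf $a$ plays prefixes of $a$. Exactly $\lceil Mq_t\pi(a)\rceil$ of them have length at least $t$, for each $t\le k$. This is possible because $q$ is non-increasing. Its cost is $z(a)=\sum_{t\le k}\lceil Mq_t\pi(a)\rceil$.
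- The batch of rank $j\ge1$ of $a$ consists of $4^j$ fresh copies of these episodes.

Let $Z=\sum_{a\in S}z(a)$. For $b\in\mathcal T$, let $\hat\mu_j(b)$ be the average reward at depth $|b|$ over all episodes of rank $j$ that begin with $b$. It is available once every leaf extending $b$ has played its batch of rank $j$.

### 2.2 General structure

Algorithm 1 extends a set of candidates one level at a time. In each phase it finds a nearly best candidate, then discards those that look clearly worse. This use of a reference candidate comes from exponential-gap elimination for bandits [11]. Let $\beta=\log(8K^2)+16\log(1/\gamma)$.

> **Algorithm 1: `RANK-OLP`**
>
> For each *run* $H=1,2,\dots$, set $S_0=\{\emptyset\}$ and perform the *phases* $k=1,\dots,H$, each with fresh samples:
>
> 1. Set $P_k=S_{k-1}A$, $\ \varepsilon_k=\gamma^k/3$, $\ x_k=\beta(H-k+1)$ and $\sigma_k=\varepsilon_k/(16\sqrt{x_k+12})$.
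> 2. Let $\hat a_k=\texttt{Select}(P_k,\sigma_k)$.
> 3. Play a new batch of rank $0$ for every leaf of the design $(P_k,\sigma_k)$. From these new samples, compute $\hat v_k(a)=\sum_{t\le k}\gamma^t\hat\mu_0(a_{1:t})$ for $a\in P_k$.
> 4. Set $S_k=\{a\in P_k:\hat v_k(a)\ge\hat v_k(\hat a_k)-\rho_k-2\varepsilon_k\}$.
>
> When the budget is exhausted, return the word $\hat a_H$ of the last completed run, or any action if no run is complete.

### 2.3 The cost of a union bound

The obvious choice for `Select` is to return the empirically best leaf. A union bound over the leaves then loses a factor $\sqrt{\log|S|}$ in accuracy. For bandits, median elimination [6] and sequential halving [11, 17] avoid this loss, because discarding half of the arms halves the cost of the next round.

That argument does not extend to trees. If $K\gamma^2=1$ and $S=A^k$, then $D(S)=k^2$. Discarding half of the leaves may preserve every node of depth $k-1$, in which case $D$ is still at least $(k-1)^2$. For linear bandits, the adaptive bound of [16] for general finite arm sets also retains a logarithm of the number of arms per dimension.

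### 2.4 Selection by ranks

Algorithm 2 discards nothing. Each leaf $a$ has a rank $\mathrm{rk}(a)$, meaning that it has played its batches of ranks $0,\dots,\mathrm{rk}(a)$. The rank of a node is the smallest rank of a leaf extending it, so ranks are non-decreasing along every path. A leaf is scored by

$$
\tilde v(a)=\sum_{t=1}^k\gamma^t\,\hat\mu_{\mathrm{rk}(a_{1:t})}(a_{1:t}).
$$

If the best score is far too high, then the estimates of some rank are inaccurate on that path. The algorithm guesses this rank at random and pays one unit of budget towards replacing those estimates. The accounting resembles primal–dual algorithms for online covering [5].

> **Algorithm 2: `Select`$(S,\sigma)$**
>
> Play the batch of rank $0$ of every leaf. All leaves start with rank $0$ and no tokens. For each round $i=1,\dots,Z$:
>
> 1. Let $a^i$ maximise $\tilde v$ over $S$.
> 2. Draw $J_i$ independently, with $\mathbb P(J_i=j)=2^{-j-1}$ for $j\ge0$.
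> 3. If no non-empty prefix of $a^i$ has rank $J_i$, go to the next round. Otherwise, let $b$ be the longest such prefix. Give one token to a leaf $a$ of rank $J_i$ that extends $b$.
> 4. If $a$ now holds $4^{J_i+1}z(a)$ tokens, remove them, play its batch of rank $J_i+1$, and increase $\mathrm{rk}(a)$ by one.
>
> Return $a^I$, where $I$ is independent and uniform on $\{1,\dots,Z\}$. All ties are broken by a fixed rule.

## 3 Sample complexity

A *profile* is a sequence $N=(N_h)_{h\ge0}$ with $N_0=1$ and $N_h\le N_{h+1}\le KN_h$. For $C\ge1$, let $\mathcal E(C,N)$ be the class of environments such that $|\mathcal I_h|\le CN_h$ for all $h$. Define $\Lambda_0(N)=0$ and

$$
\Lambda_H(N)=\gamma^{-2H}D_H(N),\qquad H_n(N)=\max\{H\ge0:\Lambda_H(N)\le n\}.
$$

**Theorem 1 (Sample complexity).** *There are constants $c$ and $C_0$, depending only on $K$ and $\gamma$, such that the following holds for every profile $N$ and every budget $n\ge1$.*

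*(i) For every $C\ge1$ and every environment in $\mathcal E(C,N)$, `RANK-OLP` satisfies*

$$
\mathbb E\, r_n\le\mathbb E\,\bar r_n\le c\,\sqrt C\,\gamma^{H_n(N)}.
$$

*(ii) For every planner, even one that knows $N$ and $n$, some environment in $\mathcal E(C_0,N)$ has*

$$
\mathbb E\, r_n\ge\frac{\gamma}{20}\,\gamma^{H_n(N)}.
$$

The algorithm uses only $K$ and $\gamma$. Since $\mathcal I_{h+1}\subseteq\mathcal I_hA$, every environment has its own profile $N_h=\max_{t\le h}|\mathcal I_t|$, to which (i) applies with $C=1$. For geometric profiles, the minimum in (2) can be evaluated.

**Corollary 1 (Exact rates).** *Let $1\le\kappa\le K$ and $N_h=\kappa^h$. Then*

$$
\sum_{t=1}^Ht(\gamma^2\kappa)^t\le D_H(N)\le4\sum_{t=1}^Ht(\gamma^2\kappa)^t. \tag{3}
$$

*Consequently, for every fixed $C\ge C_0$, as $n\to\infty$,*

$$
\inf_{\text{planners}}\ \sup_{\mathcal E(C,N)}\mathbb E\, r_n=
\begin{cases}
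\Theta\Big(\big(\tfrac{\log n}{n}\big)^{\frac{\log1/\gamma}{\log\kappa}}\Big)&\text{if }\gamma\sqrt\kappa>1,\\[4pt]
\Theta\big(\tfrac{\log n}{\sqrt n}\big)&\text{if }\gamma\sqrt\kappa=1,\\[4pt]
\Theta\big(\tfrac1{\sqrt n}\big)&\text{if }\gamma\sqrt\kappa<1.
\end{cases}
$$

*`RANK-OLP` attains these upper bounds for every $C\ge1$.*

The theorem of [15] is stated for any $\kappa'>\kappa_2=\limsup_h|\mathcal I_h|^{1/h}$. Its proof uses this hypothesis through the bound $|\mathcal I_h|\le C\kappa'^h$. Corollary 1 therefore applies under the same hypothesis, with $\kappa=\min(\kappa',K)$.

*Remark 1 (A new algorithm is needed).* A planner that uses at most $m$ episodes has regret at least $\gamma/(20\sqrt m)$ on some environment of $\mathcal E(C_0,N)$, as shown at the end of Section 5.3. `OLOP` and `KL-OLOP` use $m=\Theta(n/\log n)$ episodes. Their worst-case regret is thus $\Omega(\sqrt{\log n/n})$, and no sharper analysis can make them optimal when $\gamma\sqrt\kappa<1$. In that regime, a lower bound of order $\sqrt{\log n/n}$ does not extend to planners that may vary the length of their episodes.

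## 4 Time and memory complexity

**Property 1.** *For fixed $\gamma$, `RANK-OLP` uses $O(Kn\log n)$ operations and $O(Kn)$ memory, apart from solving $O(\log^2n)$ convex programs (2) in $O(\log n)$ variables.*

*Proof.* A completed phase $k$ costs at least $M\ge\gamma^{2-2k}$. Hence all depths are $O(\log n)$ and there are $O(\log^2n)$ phases. For $k\ge2$, the tree of phase $k$ has at most $kK|P_{k-1}|$ nodes, which is at most $2K$ times the cost of the previous phase.

At each node we store its rank, a leaf attaining that rank, its best continuation for $\tilde v$, and reward sums and counts for the ranks it has received. Promoting a leaf changes only the records of its prefixes. A round therefore takes $O(Kk)$ operations, besides recording rewards. The $Z$ rounds of a call to `Select` are preceded by $Z$ simulated actions, so there are at most $n$ rounds in total. ∎

## 5 Proof of Theorem 1

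We analyse `Select`, then Algorithm 1, and finally prove the lower bound. The proofs of Lemma 2 and Corollary 1 are in the Supplementary Material. The constants $c_1,c_2,\dots$ depend only on $K$ and $\gamma$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 5.1 Selection in a fixed tree

Fix a design $(S,\sigma)$ with $S\subseteq A^k$, and write $D=D(S)$.

**Lemma 1 (Balance and cost).** *Every $a\in S$ satisfies*

$$
\sum_{t=1}^k\frac{\gamma^{2t}}{q_t\,\pi(a_{1:t})}=D.
$$

*Moreover, $Z\le2M$.*

*Proof.* Let $u_t=W(a_{1:t})/\pi(a_{1:t})$. The values of $W$ sum to $D$ over the children of the root, and to $W(b)-w(b)$ over the children of an inner node $b$. The splitting rule thus gives

$$
u_1=D,\qquad u_{t+1}=u_t-\frac{w(a_{1:t})}{\pi(a_{1:t})}\quad(t<k),\qquad u_k=\frac{w(a)}{\pi(a)}.
$$

The identity follows by telescoping.

Next, $z(a)\le M\pi(a)+k$, so $Z\le M+k|S|$. Since $q_k\le1/k$ and $\sigma\le\gamma^k$, we have $k|S|\le|S|/q_k\le\gamma^{-2k}D\le M$. ∎

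We may suppose that all batches of all ranks are drawn in advance, independently, and revealed when they are played. The errors

$$
X_j(b)=\sum_{t=1}^{|b|}\gamma^t\big(\hat\mu_j(b_{1:t})-\mu(b_{1:t})\big),\qquad X_j(\emptyset)=0,
$$

are then defined for all $j\ge0$ and $b\in\mathcal T$, and do not depend on the choices of the algorithm.

**Lemma 2 (Deviations along one path).** *For every $a\in S$, $j\ge0$ and $x\ge0$,*

$$
\mathbb P\Big(\max_{t\le k}|X_j(a_{1:t})|>2^{1-j}\sigma\sqrt{x+6}\Big)\le e^{-x}.
$$

The next lemma is the main step. It turns this guarantee for one fixed path into a guarantee for the selected path, losing only a constant factor.

**Lemma 3 (Selection without a union bound).** *`Select`$(S,\sigma)$ spends at most $2Z$ actions. Its output $\hat a$ satisfies, for every $x\ge0$,*

$$
\mathbb P\Big(\max_{a\in S}v(a)-v(\hat a)>16\,\sigma\sqrt{x+12}\Big)\le e^{-x}.
$$

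*Proof.* The initial batches cost $Z$. Every later action is paid for by a token, and at most $Z$ tokens are issued. This proves the bound on the cost.

Fix $x\ge0$ and let $y_j=2^{1-j}\sigma\sqrt{x+3j+9}$. The weights $2^{-j-1}$ form a distribution on $j\ge0$ with mean $1$, so Jensen's inequality gives

$$
\sum_{j\ge0}y_j\le4\sigma\sqrt{x+12}.
$$

Call a leaf $a$ *$j$-inaccurate* if $\max_{t\le k}|X_j(a_{1:t})|>y_j$. By Lemma 2,

$$
\mathbb P(a\text{ is }j\text{-inaccurate})\le e^{-x-3(j+1)}. \tag{4}
$$

At the start of a round, say that $a$ is *misled at rank $j$* if it has a non-empty prefix of rank $j$, and the longest such prefix $b$ satisfies $\max_{t\le|b|}|X_j(b_{1:t})|>y_j$. In that case every leaf extending $b$ is $j$-inaccurate.

*A leaf that is not misled has an accurate score.* Ranks are non-decreasing along $a$. So, for each rank $j$ present on this path, the depths of rank $j$ form an interval $(s_j,t_j]$, and

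$$
\tilde v(a)-v(a)=\sum_{j\text{ present}}\big(X_j(a_{1:t_j})-X_j(a_{1:s_j})\big).
$$

If $a$ is misled at no rank, it follows that

$$
|\tilde v(a)-v(a)|\le2\sum_jy_j\le8\sigma\sqrt{x+12}. \tag{5}
$$

*The leader is rarely misled.* Let $B_{i,j}$ be the event that $a^i$ is misled at rank $j$ at the start of round $i$. It is determined by the batches and by $J_1,\dots,J_{i-1}$, so it is independent of $J_i$.

On $B_{i,j}\cap\{J_i=j\}$, a token goes to a $j$-inaccurate leaf whose current rank is $j$. A leaf $a$ receives at most $4^{j+1}z(a)$ tokens while its rank is $j$. Therefore

$$
\sum_{i=1}^Z\mathbf 1\{B_{i,j},\,J_i=j\}\le4^{j+1}\sum_{a\in S}z(a)\,\mathbf 1\{a\text{ is }j\text{-inaccurate}\}.
$$

Taking expectations and using (4), we get $2^{-j-1}\sum_i\mathbb P(B_{i,j})\le4^{j+1}Ze^{-x-3(j+1)}$. Since $I$ is uniform and independent,

$$
\mathbb P\Big(\bigcup_{j\ge0}B_{I,j}\Big)\le e^{-x}\sum_{j\ge0}(8e^{-3})^{j+1}\le\tfrac23e^{-x}.
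$$

*Conclusion.* Fix a maximiser $a^\circ$ of $v$ on $S$. By (4), it is inaccurate at some rank with probability at most $e^{-x}/(e^3-1)\le e^{-x}/3$. So, with probability at least $1-e^{-x}$, neither $a^\circ$ nor $a^I$ is misled in round $I$. Both then satisfy (5). As $\tilde v(a^I)\ge\tilde v(a^\circ)$ in that round, the claim follows. ∎

### 5.2 The upper bound

Fix an environment in $\mathcal E(C,N)$ and put $\bar N=CN$. In this subsection $D_H$, $\Lambda_H$ and $H_n$ refer to $\bar N$ unless another argument is shown. Truncating $q$ shows that $D_H$ is non-decreasing in $H$. Hence

$$
\Lambda_{H-j}\le\gamma^{2j}\Lambda_H\qquad(0\le j\le H). \tag{6}
$$

We analyse Algorithm 1 as if it ran forever. The actual execution is an initial segment of this process.

Fix a run $H$, and let $\xi_k=\max_{a\in P_k}v(a)-v(\hat a_k)$. Say that $a\in P_k$ is *well estimated* if $|\hat v_k(a)-v(a)|\le\varepsilon_k$. Phase $k$ is *good* if:

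- $\xi_k\le\varepsilon_k$;
- $\hat a_k$ is well estimated, and so is $a^*_{1:k}$ if it belongs to $P_k$;
- at most $|S_{k-1}|/2$ elements of $P_k$ are not well estimated.

Let $\phi$ be the first phase that is not good, with $\phi=H+1$ if there is none.

**Lemma 4 (Surviving sequences).** *For $1\le k\le H+1$,*

$$
\mathbb P(\phi=k)\le\Big(\frac{\gamma^{16}}{2K}\Big)^{H+1-k}. \tag{7}
$$

*For $0\le k<\phi$, we have $a^*_{1:k}\in S_k$ and $|S_k|\le2K\bar N_k$.*

*Proof.* The bound (7) is trivial for $k=H+1$. For $k\le H$, condition on the earlier phases. By Lemma 3, the first condition fails with probability at most $e^{-x_k}$.

The samples of step 3 are independent of $\hat a_k$. By Lemma 2, each element of $P_k$ fails to be well estimated with probability at most $e^{-x_k}$. The second condition therefore fails with probability at most $2e^{-x_k}$. Since $|P_k|=K|S_{k-1}|$, Markov's inequality bounds the failure probability of the third by $2Ke^{-x_k}$. The total is at most $4Ke^{-x_k}$, and the choice of $\beta$ gives (7).

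We prove the second claim by induction. It is clear for $k=0$. Let $1\le k<\phi$, so that $a^*_{1:k}\in P_k$. Then

$$
\hat v_k(a^*_{1:k})\ge V-\rho_k-\varepsilon_k\ge v(\hat a_k)-\rho_k-\varepsilon_k\ge\hat v_k(\hat a_k)-\rho_k-2\varepsilon_k,
$$

so $a^*_{1:k}\in S_k$. If $a\in S_k$ is well estimated, then

$$
V(a_{1:k-1})\ge v(a)\ge v(\hat a_k)-\rho_k-4\varepsilon_k\ge V-2\rho_k-5\varepsilon_k\ge V-2\rho_{k-1},
$$

because $5\varepsilon_k\le2\gamma^k=2(\rho_{k-1}-\rho_k)$. Thus $a\in\mathcal I_{k-1}A$. We conclude that

$$
|S_k|\le K\bar N_{k-1}+|S_{k-1}|/2\le2K\bar N_k.\qquad∎
$$

**Lemma 5 (Cost and regret of a run).** *Let $G_H$ be the number of actions spent in run $H$, and let $R_H=V-v(\hat a_H)$. Then*

$$
\mathbb E\,G_H\le c_1\Lambda_H,\qquad\|R_H\|_4\le c_2\gamma^H.
$$

*Proof. Cost.* We always have $|S_k|\le K|S_{k-1}|$. Together with Lemma 4 and the monotonicity of $\bar N$, this gives

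$$
|P_t|\le2K^2K^{H+1-\phi}\,\bar N_t\qquad(1\le t\le H).
$$

The prefixes of length $t$ of the words in $P_k$ belong to $P_t$. Hence $D(P_k)\le2K^2K^{H+1-\phi}D_H$. By (7), $\mathbb E K^{H+1-\phi}\le\sum_{j\ge0}2^{-j}=2$, so $\mathbb E D(P_k)\le4K^2D_H$.

By Lemmas 1 and 3, phase $k$ costs at most $6D(P_k)/((1-\gamma)\sigma_k^2)$. Therefore

$$
\mathbb E\,G_H\le c_3D_H\sum_{k=1}^H(H-k+1)\gamma^{-2k}\le\frac{c_3}{(1-\gamma^2)^2}\,\Lambda_H.
$$

*Regret.* The reference $\hat a_{k-1}$ always belongs to $S_{k-1}$, and rewards are non-negative. So $v(\hat a_k)\ge v(\hat a_{k-1})-\xi_k$ for $k\ge2$, whether or not the phases are good.

Let $\psi=\min(\phi,H)$. Lemma 4 gives $a^*_{1:\psi}\in P_\psi$, and thus $v(\hat a_\psi)\ge V-\rho_\psi-\xi_\psi$. It follows that

$$
R_H\le\rho_\psi+\sum_{k=\psi}^H\xi_k\le\rho_H+\sum_{k=1}^H(\gamma^k+\xi_k)\,\mathbf 1\{\psi\le k\}.
$$

Integrating the tail bound of Lemma 3, conditionally on the earlier phases, gives $\|\gamma^k+\xi_k\|_8\le c_4\gamma^k$. Moreover $\mathbb P(\psi\le k)\le\gamma^{16(H-k)}$: this is trivial for $k=H$, and follows by summing (7) for $k<H$. The Minkowski and Hölder inequalities now yield

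$$
\|R_H\|_4\le\rho_H+\sum_{k=1}^Hc_4\gamma^k\gamma^{2(H-k)}\le\frac{\gamma+c_4}{1-\gamma}\,\gamma^H.\qquad∎
$$

*Proof of Theorem 1(i).* Let $\hat H$ be the number of runs completed within the budget $n$. Put $R_0=\rho_0$, which also satisfies $\|R_0\|_4\le c_2$. Then $\bar r_n\le R_{\hat H}$.

For $0\le H<H_n$, the event $\{\hat H=H\}$ implies $G_1+\dots+G_{H+1}>n$. Markov's inequality, Lemma 5, (6) and $\Lambda_{H_n}\le n$ give

$$
\mathbb P(\hat H=H)\le\frac{c_1\Lambda_{H+1}}{(1-\gamma^2)\,n}\le c_5\gamma^{2(H_n-H)}.
$$

By Hölder's inequality,

$$
\begin{aligned}
\mathbb E\,\bar r_n&\le\sum_{H\ge H_n}\mathbb E R_H+\sum_{H<H_n}\|R_H\|_4\,\mathbb P(\hat H=H)^{3/4}\\
&\le\frac{c_2\gamma^{H_n}}{1-\gamma}+c_2c_5^{3/4}\gamma^{H_n}\sum_{H<H_n}\gamma^{(H_n-H)/2}\ \le\ c_6\,\gamma^{H_n(CN)}.
\end{aligned}
$$

Finally, let $j=\lceil\log C/(2\log(1/\gamma))\rceil$, so that $C\gamma^{2j}\le1$ and $\gamma^{-j}\le\sqrt C/\gamma$. Since $\Lambda_H(CN)=C\Lambda_H(N)$, (6) gives $H_n(CN)\ge H_n(N)-j$. This proves (i). ∎

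### 5.3 The lower bound

We use the standard change of measure for bandits [1], applied to planning in [4]. The advantage of the hidden path is spread over all depths, with weights given by the optimality condition of (2). The argument also covers planners that observe states and adapt within an episode.

**The environments.** For $t\ge1$, let $m_t$ be the smallest power of $K$ that is at least $\max(K,N_t)$. Then

$$
m_1=K,\qquad N_t\le m_t\le KN_t,\qquad m_{t+1}/m_t\in\{1,K\}.
$$

Choose a tree $\mathcal B\subseteq A^*$ that contains $\emptyset$ and $A$, and in which every node of depth $t\ge1$ has $m_{t+1}/m_t$ children. Its level $\mathcal B_t$ has $m_t$ nodes.

States are words, and transitions append the chosen action. In the environment $\mathbb P_0$, rewards are independent Bernoulli variables, with mean $1/2$ on $\mathcal B$ and $0$ elsewhere.

Let $H=H_n(N)+1$, so that $n<\Lambda_H(N)$. Write $D=D_H(N)$, let $q^*$ attain the minimum in (2), and set

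$$
\eta_t=\frac{\gamma^H}{5D}\cdot\frac{\gamma^tN_t}{q_t^*}\qquad(1\le t\le H).
$$

Then $\sum_t\gamma^t\eta_t=\gamma^H/5$, and in particular $\eta_t\le1/5$. For $u\in\mathcal B_H$, the environment $\mathbb P_u$ is obtained from $\mathbb P_0$ by raising the mean at $u_{1:t}$ to $1/2+\eta_t$, for each $t\le H$. Under $\mathbb P_u$, every first action other than $u_1$ has regret $\gamma^H/5$.

**Lemma 6 (Membership).** *Let $j_0=\lfloor\log4/\log(1/\gamma)\rfloor$ and $C_0=K^{j_0+1}$. Every $\mathbb P_u$ belongs to $\mathcal E(C_0,N)$.*

*Proof.* Suppose that $a\in\mathcal I_h$ first leaves $\mathcal B$ at depth $\tau$. It earns nothing from that depth on, whereas staying in $\mathcal B$ earns at least $1/2$ per step. Hence $\gamma^\tau/(2(1-\gamma))\le2\rho_h$, which gives $\tau-1\ge h-j_0$.

For $h>j_0$, every $a\in\mathcal I_h$ therefore has $a_{1:h-j_0}\in\mathcal B$, and $|\mathcal I_h|\le K^{j_0}m_{h-j_0}\le C_0N_h$. For $h\le j_0$, we have $|\mathcal I_h|\le K^{j_0}$. ∎

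**Lemma 7 (Information).** *For any planner with budget $n$, the laws of its history and recommendation satisfy*

$$
\frac1{m_H}\sum_{u\in\mathcal B_H}\mathrm{KL}(\mathbb P_0,\mathbb P_u)\le\frac18.
$$

*Proof.* Let $T(b)$ be the number of episodes that begin with $b$, and let $q_t=\frac1n\sum_{b\in A^t}\mathbb E_0T(b)$. Then $q\in Q_H$. The first-order optimality condition for $q^*$ on the convex set $Q_H$ gives

$$
\sum_{t=1}^Hq_t\,\frac{\gamma^{2t}N_t}{(q^*_t)^2}\le\sum_{t=1}^Hq^*_t\,\frac{\gamma^{2t}N_t}{(q^*_t)^2}=D. \tag{8}
$$

For $0\le\eta\le1/5$, the divergence from the Bernoulli law of mean $1/2$ to that of mean $1/2+\eta$ is $-\frac12\log(1-4\eta^2)\le3\eta^2$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_0,\mathbb P_u)\le3\sum_{t=1}^H\eta_t^2\,\mathbb E_0T(u_{1:t}).
$$

When $u$ is uniform on $\mathcal B_H$, its prefix $u_{1:t}$ is uniform on $\mathcal B_t$. Using $m_t\ge N_t$ and (8), the average divergence is at most

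$$
3n\sum_{t=1}^H\frac{q_t\eta_t^2}{N_t}=\frac{3n\gamma^{2H}}{25D^2}\sum_{t=1}^Hq_t\frac{\gamma^{2t}N_t}{(q_t^*)^2}\le\frac{3n}{25\Lambda_H(N)}\le\frac18.\qquad∎
$$

*Proof of Theorem 1(ii).* For uniform $u$, the action $u_1$ is uniform on $A$. Lemma 7 and the inequalities of Pinsker and Jensen give

$$
\frac1{m_H}\sum_u\mathbb P_u\big(a(n)=u_1\big)\le\frac1K+\sqrt{\frac1{16}}\le\frac34.
$$

For some $u$, the recommendation is thus wrong with probability at least $1/4$. Its expected regret is at least $\gamma^H/20$, and Lemma 6 concludes the proof. ∎

For Remark 1, use the same construction with $H=1$ and $\eta_1=1/(5\sqrt m)$. Lemma 6 is unchanged. With at most $m$ episodes, the average divergence is at most $3m\eta_1^2\le1/8$. The regret is therefore at least $\gamma\eta_1/4$ for some $u$.

## 6 Conclusion

For every profile $N$, the minimax simple regret of open-loop planning on $\mathcal E(C_0,N)$ is $\gamma^{H_n(N)}$ up to factors that depend only on $K$ and $\gamma$. A single anytime algorithm attains it. This settles the logarithmic factors in the guarantees of `OLOP` and `KL-OLOP`, and shows that their exponents cannot be improved for any $\kappa$.

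The constants in the upper bound are large, and we make no claim about practical performance. The lower bound concerns the protocol of [4, 15], in which every episode starts from the current state. It does not exclude gains from restarting at stored states, or the faster low-noise rates of [3].

# Supplementary Material

## A Proof of Lemma 2

We first bound the increments of the error along the path, then apply the classical chaining argument. Write $\tau=2^{-j}\sigma$, $X(t)=X_j(a_{1:t})$, and

$$
F(t)=\frac1D\sum_{s=1}^t\frac{\gamma^{2s}}{q_s\pi(a_{1:s})}.
$$

By Lemma 1, $F$ increases strictly from $F(0)=0$ to $F(k)=1$.

**Increments.** Let $U_t$ be the set of episodes of rank $j$ that begin with $a_{1:t}$. These sets are deterministic and decrease with $t$. They satisfy $|U_t|\ge4^jMq_t\pi(a_{1:t})$.

Fix $0\le s<s'\le k$. The difference $X(s')-X(s)$ is a sum of independent centred terms, one for each episode. Whatever the dependence among the rewards of episode $i$, its term lies in an interval of length

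$$
g_i=\sum_{s<t\le s'}\frac{\gamma^t\,\mathbf 1\{i\in U_t\}}{|U_t|}.
$$

Because the sets $U_t$ are nested,

$$
\sum_ig_i^2=\sum_{s<t,t'\le s'}\frac{\gamma^{t+t'}}{|U_{\min(t,t')}|}\le\frac2{1-\gamma}\sum_{s<t\le s'}\frac{\gamma^{2t}}{|U_t|}\le2\tau^2\big(F(s')-F(s)\big).
$$

Hoeffding's inequality gives, for $y>0$,

$$
\mathbb P\big(|X(s')-X(s)|>y\big)\le2\exp\Big(-\frac{y^2}{\tau^2(F(s')-F(s))}\Big). \tag{9}
$$

**Chaining.** For each $\ell\ge0$, partition $[0,1]$ into the $4^\ell$ intervals $[i4^{-\ell},(i+1)4^{-\ell})$, with the last one closed. For $t\in\{0,\dots,k\}$, let $t_\ell$ be the least index such that $F(t_\ell)$ lies in the same interval of generation $\ell$ as $F(t)$. Then $t_0=0$, and $t_\ell=t$ for large $\ell$. Also $0\le F(t_\ell)-F(t_{\ell-1})\le4^{1-\ell}$.

As $t$ varies, the pair $(t_{\ell-1},t_\ell)$ takes at most $4^\ell$ values. By (9), except on an event of probability at most $\sum_{\ell\ge1}2\cdot4^\ell e^{-x-3\ell}\le e^{-x}$, we have

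$$
|X(t_\ell)-X(t_{\ell-1})|\le2^{1-\ell}\tau\sqrt{x+3\ell}\qquad\text{for all }t\text{ and all }\ell\ge1.
$$

The weights $2^{-\ell}$ form a distribution on $\ell\ge1$ with mean $2$. Summing over $\ell$ and applying Jensen's inequality gives $|X(t)|\le2\tau\sqrt{x+6}$ for all $t$. ∎

## B Proof of Corollary 1

Put $\lambda=\gamma^2\kappa$. Every $q\in Q_H$ has $q_t\le1/t$, which gives the lower bound in (3).

If $\lambda\ge1$, take $q_t=1/H$. Chebyshev's sum inequality gives

$$
D_H(N)\le H\sum_{t\le H}\lambda^t\le2\sum_{t\le H}t\lambda^t.
$$

If $\lambda<1$, take $q_t$ proportional to $\lambda^{t/2}$. At most $4h$ pairs of positive integers $(s,t)$ satisfy $\lfloor(s+t)/2\rfloor=h$, so

$$
D_H(N)\le\sum_{s,t\le H}\lambda^{(s+t)/2}\le4\sum_{h\le H}h\lambda^h.
$$

This proves (3). For fixed $\gamma$ and $\kappa$, it follows that

$$
\Lambda_H(N)=\begin{cases}\Theta(H\kappa^H)&\text{if }\lambda>1,\\ \Theta(H^2\gamma^{-2H})&\text{if }\lambda=1,\\ \Theta(\gamma^{-2H})&\text{if }\lambda<1.\end{cases}
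$$

In each case the ratio $\Lambda_{H+1}/\Lambda_H$ is bounded for $H\ge1$. Hence $\Lambda_{H_n}=\Theta(n)$ and $H_n=\Theta(\log n)$. Solving for $\gamma^{H_n}$ gives the three rates. Theorem 1 shows that they are minimax, since $\mathcal E(C_0,N)\subseteq\mathcal E(C,N)$ for $C\ge C_0$. ∎
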